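\documentclass[aps,amsmath,letterpaper]{revtex4}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}

\begin{document}

\title{A Time--Memory Transition at the Dynamical Threshold of\\ Random Regular Low Density Parity Check Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that the dynamical transition $p_d$ of random regular Gallager codes, over the binary symmetric and binary erasure channels, is a sharp transition in the cost of decoding. The decoder is an arbitrary classical or quantum machine, designed with full knowledge of the code, which has $S$ bits of working memory, makes $T$ queries to the received word and writes the $N$ decoded bits in order. Below $p_d$ an arbitrarily small bit error rate is reached with $T=O(N)$ and $S=O(\log N)$. Above $p_d$ there is $c>0$ such that the ensemble-averaged error rate stays bounded away from zero whenever $S\le cN$ and $T\le N(N/S)^c$. At all but countably many noise levels, the best error rate in linear time and sublinear memory is that of belief propagation. No complexity assumption is used. The proof rests on a bound valid for every regular Tanner graph. If the graph is a tree to a large depth $\ell$ around a bit, then no polynomial of degree $e^{c\ell}$ in the data of a random coset transmission estimates that bit better, in mean square, than belief propagation does at a fixed lower noise level. Decoders with both linear memory and high degree are not excluded.
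\end{abstract}
\maketitle

\section{Introduction}

The appearance of metastable states at a spinodal point and the failure of fast algorithms on typical instances are two phenomena that the statistical mechanics of disordered systems has long sought to connect. Low Density Parity Check (LDPC) codes~\cite{Gallager} are a natural place to look for this connection, since decoding them amounts to computing magnetizations in a finite-connectivity spin glass~\cite{Sourlas}.

Two noise levels appear in the phase diagram of such a code. Reliable decoding is possible up to the critical value $p_c$, while belief propagation (BP) succeeds up to the dynamical value $p_d$, which is located by the Replica Symmetric (RS) recursion~\cite{RU,Franz}. For the regular code with connectivities $(3,4)$ the numerical values are $p_d\simeq0.167$, $p_c\simeq0.21$ on the binary symmetric channel (BSC), and $p_d\simeq0.647$, $p_c\simeq0.746$ on the binary erasure channel (BEC).

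It is less clear whether $p_d$ is a property of the decoding problem or of one algorithm. Migliorini and Saad~\cite{MS} found that the transition of the distributional recursion moves to higher noise when its initial condition is changed, or when Replica Symmetry Breaking (RSB) is included. They asked whether a modified decoder could operate above $p_d$. A later replica analysis of a dense inference model suggested that RSB does not help~\cite{AFUZ}. Any rigorous negative answer must limit the resources of the decoder. Gaussian elimination reaches $p_c$ on the BEC, and LDPC codes can be list decoded in subexponential time~\cite{Silas}. The classical answer is that BP is optimal among decoders that see only a tree-like neighborhood of each bit~\cite{RU}. It says nothing about decoders that combine information from the whole word.

The main rigorous evidence about non-local algorithms concerns low degree polynomials. In dense rank-one matrix estimation, message passing was shown to be optimal among polynomials of constant degree~\cite{MW}, and recently of growing degree~\cite{Li,FJSW}. Sharp thresholds for non-trivial estimation are known in several planted models~\cite{SW}. For broadcasting on trees, Huang and Mossel~\cite{HM} proved that below the Kesten--Stigum bound, polynomials in the leaves of degree exponential in the depth are uncorrelated with the root. For general machines, time--memory tradeoffs are known for the \emph{encoding} of codes with large distance~\cite{BM}. We know of no earlier tradeoff that sets in at a spinodal point.

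In this paper we prove one. For random regular codes, a decoder that writes its output in order can reach arbitrarily small error in linear time and sublinear memory if $p<p_d$, and cannot if $p>p_d$. Above $p_d$ a decoder with memory $N^{o(1)}$ needs time $N^{1+c}$. The decoder may be classical or quantum, and may use unlimited precomputation on the code. The main step is a bound on polynomial estimators at a non-trivial RS fixed point. It holds on every locally tree-like regular graph and allows noiseless parity checks. It assumes nothing about the stability or uniqueness of the fixed point.

Several ingredients are borrowed. The induction that doubles the degree in a bounded number of generations is from~\cite{HM}. Our comparison of estimators extends the $\chi^2$ form of the less-noisy order on channels~\cite{MP}, which has been used before to bound BP~\cite{RP}. The use of a sparsely revealed boundary recalls robust reconstruction~\cite{JM}. The passage from a bound on many bits to a tradeoff follows Borodin and Cook~\cite{BC}, and Ref.~\cite{KSW} in the quantum case.

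Section~\ref{sec:model} introduces the model and states the results. In section~\ref{sec:RS} we construct barriers for the RS recursion. In section~\ref{sec:poly} we show that polynomials cannot cross them, and in section~\ref{sec:memory} we treat general decoders. Section~\ref{sec:disc} discusses what remains open.

\section{The Model}
\label{sec:model}

Consider a Tanner graph with $N$ variables, each belonging to $C\ge2$ checks, and with $K\ge2$ variables in each check. The spins $x_i=\pm1$ are independent and uniform. Each spin is observed through a fixed channel with finitely many outputs, giving $y_i$. For each check $\mu$ we observe the coupling $J_\mu=\prod_{i\in\mu}x_i$, flipped with probability $\kappa\in[0,1/2)$. All noise variables are independent, and we call $(y,J)$ the \emph{data}. The posterior is the Gibbs measure, on the Nishimori line, of
\begin{equation}
-\beta H=\beta\sum_\mu J_\mu\prod_{i\in\mu}x_i+\sum_iF(y_i)x_i ,\qquad e^{-2\beta}=\frac{\kappa}{1-\kappa},
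\end{equation}
where $2F$ is the log-likelihood ratio of the channel. For $K=2$ this is the Bethe spin glass.

\subsection{LDPC error-correcting codes}

By the \emph{coding case} we mean $\kappa=0$, $3\le C<K$, and one of two channels. On the BSC, $y_i=-x_i$ with probability $p\in(0,1/2)$. On the BEC, $y_i=0$ with probability $p\in(0,1)$. Otherwise $y_i=x_i$.

The codewords are the configurations with all $J_\mu=1$, so the model above describes transmission over a random coset of the code. It includes syndrome decoding, since on the BSC the syndrome bits are $J_\mu\prod_{i\in\mu}y_i$. The \emph{regular ensemble} is obtained by matching the $NC$ variable sockets uniformly with the sockets of $M=NC/K$ checks.

\subsection{The dynamical transition}

In the \emph{cavity tree} of depth $\ell$, each variable at depth less than $\ell$ has $C-1$ checks below it, each with $K-1$ further variables. The branching number is $b=(C-1)(K-1)$. In the \emph{full tree} the root has $C$ checks instead. The \emph{interior data} of a tree are all its couplings and the $y_i$ at depth less than $\ell$.

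Let $m_\ell$ be the posterior mean of the root spin given the interior data of the full tree. This is the quantity computed by BP. It is a bounded martingale in $\ell$, with limit $m_\infty$. The limiting bit error rate and mean square error of BP are
\begin{equation}
P(p)=\tfrac12\,(1-\E|m_\infty|),\qquad \cE(p)=1-\E\, m_\infty^2 .
\end{equation}
Both are non-decreasing in $p$, and they vanish together. The dynamical transition is $p_d=\sup\{p:P(p)=0\}$. For the general model we write $\cE^\epsilon$ for the mean square error of BP when each spin is also revealed, independently, with probability $\epsilon$.

\subsection{Decoders and their cost}

A uniformly random codeword is transmitted. A \emph{decoder} has read-only random access to the received word and a working memory of $S$ bits or qubits. It writes its estimates of bits $1,\dots,N$, in this order, on a write-only classical tape. Between queries it may apply arbitrary randomized or quantum operations to its memory, and a quantum decoder may query in superposition. The choice between a query and an output is made classically, for example by a measurement. All operations may depend on the code in any way. The \emph{time} $T$ is the expected number of queries, all other work being free.

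For each code take the infimum of the bit error rate over decoders with time at most $T$ and memory at most $S$. Let $P_N(p;T,S)$ be its average over the regular ensemble.

\begin{theorem}
\label{thm:TS}
Consider the coding case, and let $\epsilon>0$ and $0<p'<p$.

(i) There is a constant $\Gamma$ such that $P_N(p;\Gamma N,\Gamma\log N)\le P(p)+\epsilon$ for all large $N$.

(ii) There is $c>0$ such that, for all large $N$,
\begin{equation}
P_N(p;T,S)\ge P(p')-\epsilon\qquad\text{whenever}\quad 1\le S\le cN,\quad T\le N(N/S)^c .
\end{equation}
\end{theorem}

Part (i) is the usual analysis of BP~\cite{RU}. The decoder computes the sign of $m_\ell$ separately for each bit, with $\ell$ fixed, and all but $o(N)$ of the neighborhoods are trees on average. Part (ii) is the new statement. For $p>p_d$ one may choose $p'\in(p_d,p)$, so that $P(p')>0$. Wherever $P$ is continuous the two bounds match as $p'\to p$ and $\epsilon\to0$.

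A \emph{polynomial of degree $D$} is a linear combination of functions that each depend on at most $D$ input symbols. We say that the depth $\ell$ neighborhood of a variable \emph{is a tree} if exploring it meets no variable or check twice. It is then a copy of the full tree.

\begin{theorem}
\label{thm:poly}
(a) For the general model and every $\epsilon>0$ there is an integer $L$ with the following property. Take any $(C,K)$ regular Tanner graph and any variable $i$ whose depth $\ell\ge1$ neighborhood is a tree. Let $f$ be a polynomial of degree $D$ in the data, where $KD<2^{\lfloor(\ell-1)/L\rfloor}$. Then
\begin{equation}
\E(x_i-f)^2\ge\cE^\epsilon .
\end{equation}
The coefficients of $f$ may depend arbitrarily on the graph and on the interior data of the neighborhood.

(b) In the coding case, for every $p'\in(0,p)$, the same statement holds with $\cE(p')$ in place of $\cE^\epsilon$.
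\end{theorem}

For graphs of girth proportional to $\log N$, random or explicit, this covers degrees up to a power of $N$.

\section{Replica Symmetric Theory}
\label{sec:RS}

The RS recursion acts on channels. We first extend it to linear spaces of estimators, which need not consist of all functions of some observation.

\subsection{The comparison method}

An \emph{experiment} is a finite probability space carrying a uniform spin $x$, together with a linear space $\cH$ of real functions that contains the constants. For $|a|<1$ define
\begin{equation}
\rho_\cH(a)=\inf_{f\in\cH}\frac{\E[(1+ax)(x-f)^2]}{1-a^2}
=\inf_{f\in\cH}\ \frac12\left[\frac{\E_+(1-f)^2}{1-a}+\frac{\E_-(1+f)^2}{1+a}\right],
\end{equation}
where $\E_\pm$ is conditional on $x=\pm1$. This is the normalized least square error when $x$ has prior mean $a$. Taking $f=a$ shows that $0\le\rho_\cH\le1$. The last bracket is jointly convex in $(f,a)$, so $\rho_\cH$ is convex. We write $\cH\preceq\cH'$ if $\rho_\cH\ge\rho_{\cH'}$ everywhere.

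A channel $V$ is identified with the space of all functions of its output. If $m$ is the posterior mean of $x$, then
\begin{equation}
\rho_V(a)=\E\,\frac{1-m^2}{1+am}.
\label{rhoV}
\end{equation}
We use this formula also for infinite output alphabets. The integrand is at most $2$, so $\rho_V$ extends continuously to $[-1,1]$, with
\begin{equation}
\rho_V(\pm1)=2\,\mathbb{P}(x=\mp1,\ m\ne\mp1).
\label{ends}
\end{equation}
Degrading a channel can only increase $\rho_V$. We write $V^\theta$ for the channel that also reveals $x$ with probability $\theta$, so that $\rho_{V^\theta}=(1-\theta)\rho_V$.

Now attach an experiment $\cH_u$ to each leaf $u$ of a finite tree. Its sample point $\omega_u$ is drawn conditionally on $x_u$, independently of everything else. Let $\mathcal Y$ be the space of functions of the interior data. Let $\mathcal L_u$ be the space of \emph{all} functions of $\omega_u$, which includes $x_u$. We obtain two experiments for the root spin $x_0$,
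\begin{equation}
\mathcal Y\otimes\bigotimes_u\cH_u\quad\text{(product)},\qquad\qquad
\sum_u\ \mathcal Y\otimes\mathcal L_u\otimes\bigotimes_{v\ne u}\cH_v\quad\text{(extended)}.
\label{compose}
\end{equation}
In the extended experiment each term has unrestricted access to one leaf.

\begin{lemma}
\label{lem:sub}
Both experiments in (\ref{compose}) are monotone, for the order $\preceq$, in each $\cH_u$.
\end{lemma}

\begin{proof}
Fix $u$ and $a$. Either space has the form $\cH_u\otimes\mathcal A+\mathcal L_u\otimes\mathcal B$, where $\mathcal A$ and $\mathcal B$ are finite-dimensional spaces of functions of the remaining variables. In the product case $\mathcal B=0$. For $f\in\mathcal A$ put
\[
Q_\pm(f)=\min_{g\in\mathcal B}\E\big[(1+ax_0)(x_0-f-g)^2\,\big|\,x_u=\pm1\big].
\]
These are non-negative quadratic functions on $\mathcal A$ that do not depend on the experiment at $u$. Given $x_u$, the point $\omega_u$ is independent of the rest, and the $\mathcal B$ component can be optimized separately for each $\omega_u$. The least weighted error at the root is therefore
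\[
\inf_{f\in\cH_u\otimes\mathcal A}\E\,Q_{x_u}(f(\omega_u)).
\]
Two positive semidefinite forms can be diagonalized simultaneously. In a suitable basis of $\mathcal A$ we thus have $Q_\pm(f)=c_\pm+\sum_jw_{j,\pm}(f_j-t_{j,\pm})^2$ with $w_{j,\pm}\ge0$. No purely linear term survives, because $Q_\pm\ge0$.

The infimum now splits into the scalar problems $\inf_{f_j\in\cH_u}\E\,w_{j,x_u}(f_j-t_{j,x_u})^2$. If one of the two weights vanishes, a constant achieves the value zero. Otherwise an affine change of $f_j$ shows that the value is a non-negative multiple of $\rho_{\cH_u}(a_j)$, where $a_j=(w_{j,+}-w_{j,-})/(w_{j,+}+w_{j,-})$. The multiple does not depend on $\cH_u$.
\end{proof}

Let $\Phi V$ be the channel obtained by attaching $V$ to each leaf of the cavity tree of depth one, and observing the interior data and all outputs. The map $\Phi$ is the RS recursion, or density evolution. Let $\Phi_*V$ be the same construction for the full tree. Both maps preserve degradation, and by Lemma~\ref{lem:sub} they preserve $\preceq$ for finite channels.

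\subsection{Barriers}

A \emph{barrier} is a finite channel $W$ such that $\rho_{\Phi W}>\rho_W$ on the closed interval $[-1,1]$.

\begin{lemma}
\label{lem:barrier}
(a) If $\cE^\epsilon>0$, there is a barrier with $\rho_{\Phi_*W}(0)\ge\cE^\epsilon$.

(b) In the coding case, if $0<p'<p$ and $\cE(p')>0$, there is a barrier at noise $p$ with $\rho_{\Phi_*W}(0)\ge\cE(p')$.
\end{lemma}

\begin{proof}
It suffices to find a possibly infinite channel $X$ with the required inequalities. To see this, quantize its posterior mean by nested finite partitions of vanishing mesh, in which $\{1\}$ and $\{-1\}$ are cells. The functions $\rho$ of the quantized channels decrease to $\rho_X$ on $(-1,1)$, and equal it at $\pm1$ by (\ref{ends}). By Dini's theorem they converge uniformly. A fine quantization $W$ therefore satisfies $\rho_W<\rho_{\Phi X}\le\rho_{\Phi W}$ and $\rho_{\Phi_*W}\ge\rho_{\Phi_*X}$.

For (a), let $X$ observe all the data of the infinite cavity tree, with each spin revealed with probability $\epsilon$. Then $X=(\Phi X)^\epsilon$, so $\rho_X=(1-\epsilon)\rho_{\Phi X}$. Since $\cE^\epsilon>0$, the root is undetermined with positive probability, and $\rho_X>0$ on $[-1,1]$. Hence $\rho_{\Phi X}>\rho_X$. Moreover $(1-\epsilon)\rho_{\Phi_*X}(0)=\cE^\epsilon$.

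For the BEC, (b) is (a) with $p'=(1-\epsilon)p$. The BSC is treated in Appendix A.
\end{proof}

The strict inequality allows a barrier to absorb any small amount of extra information. Say that an experiment $\cH$ \emph{extends} a finite channel $U$ if it contains the functions of the output of $U$ and is closed under multiplication by them. Its \emph{gain} is $\rho_U(0)-\rho_\cH(0)$. This is the squared norm of the projection of $x-m$ on $\cH$, where $m$ is the posterior mean under $U$.

\begin{lemma}
\label{lem:absorb}
For every barrier $W$ there is $\eta\in(0,1)$ with the following property. If $U\preceq\Phi W$, and $\cH$ extends $U$ with gain at most $\eta$, then $\cH\preceq W$.
\end{lemma}

\begin{proof}
The best estimator under $U$ at prior mean $a$ is $m_a=(m+a)/(1+am)$. It satisfies $(1+ax)(x-m_a)=(1-am_a)(x-m)$. Replacing $m_a$ by $m_a+g$, with $g\in\cH$, lowers the weighted error by
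\[
2\,\E[(x-m)(1-am_a)g]-\E[(1+ax)g^2]\le4\sqrt\eta\,\|g\|-(1-|a|)\|g\|^2\le\frac{4\eta}{1-|a|},
\]
where we used $(1-am_a)g\in\cH$. Hence $\rho_\cH(a)\ge\rho_{\Phi W}(a)-4\eta/(1-|a|)^2$.

Let $\gamma=\min(\rho_{\Phi W}-\rho_W)>0$. Choose $a_0\in(0,1)$ so that $(1-a_0)/a_0\le\gamma/4$ and $\rho_W$ varies by at most $\gamma/4$ on each of $[a_0,1]$ and $[-1,-a_0]$. Take $\eta=\gamma(1-a_0)^2/8$. Then $\rho_\cH\ge\rho_W+\gamma/2$ on $[-a_0,a_0]$. For $a>a_0$, convexity and $0\le\rho_\cH\le1$ give
\[
\rho_\cH(a)\ge\rho_\cH(a_0)-\frac{1-a_0}{a_0}\ge\rho_W(a_0)+\frac\gamma4\ge\rho_W(a).
\]
The case $a<-a_0$ is the same.
\end{proof}

\section{Polynomial Decoders}
\label{sec:poly}

We now give the estimator the exact spins on the boundary of a tree, but only through a polynomial of limited degree. Without this limit it could determine the root: for $\kappa=0$ the root is a product of interior couplings and $(K-1)^\ell$ boundary spins.

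\subsection{Linear functions of the boundary}

A linear function of the boundary can be estimated from a small random sample of its spins. Attach a finite channel $V$ to the leaves $v$ of the cavity tree of depth $r$. Let $\cG$ be the output of $\Phi^rV$, and let $m_v=\E[x_v|\cG]$.

\begin{lemma}
\label{lem:sample}
Let $f=\sum_vc_v(x_v-m_v)$, where the $c_v$ are functions of $\cG$. For $\theta\in(0,1)$,
\begin{equation}
(\E\,x_0f)^2\le\Delta\Big(\E f^2+\frac1\theta\,\E\sum_vc_v^2(x_v-m_v)^2\Big),\qquad
\Delta=\rho_{\Phi^rV}(0)-\rho_{\Phi^r(V^\theta)}(0).
\end{equation}
\end{lemma}

\begin{proof}
Let $B_v$ indicate that $V^\theta$ reveals $x_v$. The function $f'=\theta^{-1}\sum_vB_vc_v(x_v-m_v)$ depends only on the output of $\Phi^r(V^\theta)$. Its second moment is at most the bracket, and $\E[(x_0-m_0)f']=\E\,x_0f$. The projection of $x_0-m_0$ on the functions of that output has squared norm $\Delta$. The Cauchy--Schwarz inequality concludes the proof.
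\end{proof}

The sum of squares in this bound need not be controlled by $\E f^2$, because parity checks can create exact relations among the spins. The next proof removes those relations first.

\begin{proposition}
\label{prop:linear}
For every barrier $W$ there is $L$ such that the extended experiment on the cavity tree of depth $L$, with $W$ at each leaf, is $\preceq W$.
\end{proposition}

\begin{proof}
This experiment consists of the affine functions of the leaf spins whose coefficients depend on the output of $\Phi^LW$. Take $\eta$ from Lemma~\ref{lem:absorb} and put $\theta=\eta/2$. The channels $W_j=\Phi^jW$ decrease in the order $\preceq$, so $e_j=\rho_{W_j}(0)$ increases to a limit $e_\infty$.

\emph{Step 1: exact relations are rare.} Consider the tree of depth $s\ge2$ with $W$ at its leaves. Call an output of $W_s$ \emph{singular} if, on the support of the posterior, $x_0$ is not constant but equals an affine function of the leaf spins.

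This support is defined by fixing some spins and some products of spins, so it is a coset of a subgroup. On such a coset, characters that differ by more than a sign are linearly independent. For a singular output we therefore have $x_0=\pm x_u$ for some leaf $u$. Let $v$ be the ancestor of $u$ at depth $s-1$. Under the posterior, $x_0$ and $x_u$ are independent given $x_v$. Hence $x_0$ is a non-constant function of $x_v$, that is, $x_0=\pm x_v$.

Choose one such $v$ for each singular output. Apply Lemma~\ref{lem:sample} with $r=s-1$, $V=W_1$ and
\[
f=\pm(x_v-m_v)\mathbf 1_{\rm sing}=(x_0-m_0)\mathbf 1_{\rm sing}.
\]
Lemma~\ref{lem:absorb} gives $W_1^\theta\preceq W$, so $\Delta\le e_s-e_{s-1}$. Writing $\nu=\E f^2$, we obtain $\nu\le(1+1/\theta)(e_s-e_{s-1})$. Fix $s$ so large that $\nu\le\eta/2$.

From now on let $V$ be the channel $W_s$, with the root also revealed whenever the output is singular. The gain of $V^\theta$ over $W_s$ is at most $\nu+\theta\le\eta$. By Lemma~\ref{lem:absorb},
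\begin{equation}
W_s\preceq V\preceq V^\theta\preceq W .
\label{sandwich}
\end{equation}

\emph{Step 2: a variance bound.} Fix an output of $V$ that does not determine the root. For an affine function $\varphi$ of the leaf spins, let $\bar\varphi_\pm$ and $\sigma_\pm^2$ be its mean and variance given this output and $x_0=\pm1$. If $\sigma_+=\sigma_-=0$, then $\varphi$ is a function of $x_0$. The output is not singular, so $\bar\varphi_+=\bar\varphi_-$.

The space of functions $\varphi$ has finite dimension and there are finitely many outputs. Hence there is a constant $\Lambda$ such that $(\bar\varphi_+-\bar\varphi_-)^2\le\Lambda(\sigma_+^2+\sigma_-^2)$ in all cases. For every $\pi\in[0,1]$ it follows that
\begin{equation}
\pi(1-\pi)(\bar\varphi_+-\bar\varphi_-)^2\le\Lambda\big[\pi\sigma_+^2+(1-\pi)\sigma_-^2\big].
\label{frame}
\end{equation}

\emph{Step 3: the gain is small.} Let $L=r+s$ with $r\ge1$. Reveal $x_v$ at each variable $v$ of depth $r$ whose subtree has a singular output. The total observation $\cG$ is now the output of $\Phi^rV$. Let $\cH$ be the space of affine functions of the leaf spins with coefficients depending on $\cG$. It contains the experiment that we wish to bound, and it extends $\Phi^rV$.

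Take $f\in\cH$ with $\E[f|\cG]=0$. Write $f=\sum_v\varphi_v$, where $\varphi_v$ is affine in the leaves below $v$. Conditioning on $\cG$ and on all spins at depth $r$ turns $f$ into
\[
\bar f=\sum_vc_v(x_v-m_v).
\]
Here $c_v=0$ if the output of $V$ at $v$ determines $x_v$, and $c_v=(\bar\varphi_{v,+}-\bar\varphi_{v,-})/2$ otherwise. Under this conditioning the subtrees are independent of each other and of $x_0$. Hence
\[
\E\,x_0f=\E\,x_0\bar f,\qquad \E f^2=\E\bar f^2+\E\sum_v\sigma_{v,x_v}^2 .
\]
Inequality (\ref{frame}), with $\pi=(1+m_v)/2$, gives $\E\sum_vc_v^2(x_v-m_v)^2\le\Lambda\,\E f^2$. By (\ref{sandwich}) we have $\Delta\le e_{r+s}-e_r$. Lemma~\ref{lem:sample}, applied to $\bar f$, now shows that the gain of $\cH$ is at most
\[
(1+\Lambda/\theta)(e_\infty-e_r).
\]
The constant $\Lambda$ does not depend on $r$, so this is at most $\eta$ for large $r$. Finally $\Phi^rV\preceq W_r\preceq\Phi W$, and Lemma~\ref{lem:absorb} gives $\cH\preceq W$.
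\end{proof}

\subsection{Doubling the degree}

On the cavity tree of depth $\ell$, let $\cP_{\ell,d}$ be spanned by the products of fewer than $d$ leaf spins, multiplied by arbitrary functions of the interior data. Let $\cP^*_{\ell,d}$ be the same space on the full tree.

\begin{proposition}
\label{prop:tree}
Let $W$ and $L$ be as in Proposition~\ref{prop:linear}, and put $d_\ell=2^{\lfloor(\ell-1)/L\rfloor}$. For $\ell\ge1$, every $f\in\cP^*_{\ell,d_\ell}$ satisfies $\E(x_0-f)^2\ge\rho_{\Phi_*W}(0)$.
\end{proposition}

\begin{proof}
We show by induction on $j$ that $\cP_{\ell,2^j}\preceq W$ for all $\ell\ge jL$. For $j=0$ the experiment is $\Phi^\ell$ applied to the trivial channel, which is $\preceq\Phi^\ell W\preceq W$.

Next cut the tree of depth $\ell+L$ at depth $L$. A product of fewer than $2^{j+1}$ leaf spins has $2^j$ or more factors in at most one of the subtrees. Thus $\cP_{\ell+L,2^{j+1}}$ is contained in the extended experiment of depth $L$ with $\cP_{\ell,2^j}$ at each leaf. By Lemma~\ref{lem:sub} we may replace these leaf experiments by $W$, one at a time. Proposition~\ref{prop:linear} completes the induction.

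Finally, $\cP^*_{\ell,d_\ell}$ is contained in the product experiment on the full tree of depth one with $\cP_{\ell-1,d_\ell}$ at each leaf. By Lemma~\ref{lem:sub} it is $\preceq\Phi_*W$.
\end{proof}

\subsection{From the tree to the graph}
\label{sec:graph}

Take one or more depth $\ell$ neighborhoods that are trees and share no variable. Condition on all their spins and interior data. No other observation involves a spin of these trees, except at their leaves, and the spins outside remain independent and uniform. Any $D$ observations involve at most $KD$ spins. The conditional expectation of a polynomial of degree $D$ is therefore a polynomial of degree at most $KD$ in the leaf spins, with coefficients depending on the interior data. This holds whatever the rest of the graph looks like.

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
We may assume that the claimed lower bound is positive. Take $W$ from Lemma~\ref{lem:barrier} and $L$ from Proposition~\ref{prop:linear}. The conditional expectation of $f$, for the single neighborhood of $i$, lies in $\cP^*_{\ell,d_\ell}$. By Jensen's inequality its error is no larger than that of $f$. Proposition~\ref{prop:tree} gives the result.
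\end{proof}

\section{Decoders with Limited Memory}
\label{sec:memory}

A decoder may carry arbitrary information in its memory from one output to the next. To overcome this we need a bound that is exponentially strong in the number of bits decoded.

\subsection{Many bits at once}

Let $I$ be a set of variables whose depth $\ell$ neighborhoods are disjoint trees. For $i\in I$ let $m_i$ be the posterior mean of $x_i$ given the interior data of its own tree. Put $\xi_i=x_i-m_i$ and $\xi_A=\prod_{i\in A}\xi_i$.

\begin{lemma}
\label{lem:many}
Suppose that the projection of $\xi_i$ on $\cP^*_{\ell,d}$ has norm at most $\lambda$. Let $f$ be a polynomial of degree $D$ in the data with $|f|\le1$, and put $h=KD/d$. For every $A\subseteq I$,
\begin{equation}
|\E\,f\xi_A|\le\sum_{B\subseteq A,\ |B|\le h}\lambda^{|A|-|B|}.
\end{equation}
\end{lemma}

\begin{proof}
Condition on the trees of the variables in $A$, as in section~\ref{sec:graph}. Each resulting monomial has $d$ or more leaf spins in at most $h$ trees. The trees are independent, so their function spaces form an orthogonal tensor product. Write $\cP_i$ for the copy of $\cP^*_{\ell,d}$ on tree $i$. The conditional expectation of $f$ has norm at most one and lies in
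\[
\bigoplus_{B\subseteq A,\ |B|\le h}\ \bigotimes_{i\in B}\cP_i^\perp\otimes\bigotimes_{i\in A\setminus B}\cP_i .
\]
Since $\|\xi_i\|\le1$, the component of $\xi_A$ in the summand $B$ has norm at most $\lambda^{|A|-|B|}$.
\end{proof}

The decoder reads the received word itself, so it could use any parity relation of low weight, even one that is a sum of very many checks. For random codes there are no such relations. A \emph{dual word} is a sum of checks modulo two, regarded as a set of variables. The following is proved in Appendix B.

\begin{lemma}
\label{lem:dual}
For $3\le C<K$ there are constants $\Gamma_0,\delta>0$ such that the following holds with probability $1-O(1/N)$ in the regular ensemble. For all $1\le w\le\delta N$, every dual word of size at most $w$ is a sum of at most $\Gamma_0w$ checks.
\end{lemma}

\subsection{The time--memory tradeoff}

\begin{proof}[Proof of Theorem~\ref{thm:TS}(ii)]
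\emph{Parameters.} Put $\lambda=\min(\epsilon/10,1/4)$. Choose a continuity point $p_0\in(p',p)$ of $\cE$, and then $p_1<p_0$ with $\cE(p_0)-\cE(p_1)\le\lambda^2/2$. We may assume $P(p')>0$ and $p_1>p'$, so that $\cE(p_1)>0$. We work with the coset model at noise $p_0$.

There is $\ell_0$ such that $\E\xi_i^2\le\cE(p_0)+\lambda^2/2$ for $\ell\ge\ell_0$. Lemma~\ref{lem:barrier}(b) and Proposition~\ref{prop:tree} give an $L$ for which every element of $\cP^*_{\ell,d_\ell}$ has error at least $\cE(p_1)$. Since $m_i$ belongs to that space, the hypothesis of Lemma~\ref{lem:many} holds with $d=d_\ell$ for all $\ell\ge\ell_0$.

We may take $T=N(N/S)^c$. Split the outputs into consecutive blocks of length $k$, the last possibly shorter, and set
\[
k=\lceil S/\lambda^2\rceil,\qquad q=\lceil kT/(\lambda N)\rceil,\qquad D=(\Gamma_0+1)(2q+k).
\]
Call a variable \emph{good} if its depth $\ell$ neighborhood is a tree and is disjoint from those of the other variables in its block. Exposing the neighborhoods of a block uses $O(kb^\ell)$ sockets, of which $O(b^\ell)$ belong to a given neighborhood. A variable therefore fails to be good with probability at most $\Gamma_1kb^{2\ell}/N$, for a constant $\Gamma_1\ge1$. Let $\ell$ be the largest integer for which this bound is at most $\lambda$.

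With $c_0=\log2/(2L\log b)$, and with implied constants independent of $c$, $S$ and $N$, we have
\[
1/d_\ell=O\big((N/S)^{-c_0}\big),\qquad D=O\big(k(N/S)^c\big).
\]
Take $c\le\min(c_0,1)/2$ sufficiently small. Since $N/S\ge1/c$, we then have
\begin{equation}
\ell\ge\ell_0,\qquad 2q+k\le\delta N,\qquad h\log(1/\lambda)\le\lambda^2k,\qquad\text{where } h=KD/d_\ell .
\label{params}
\end{equation}

\emph{Running the decoder on a coset.} Fix a code that satisfies Lemma~\ref{lem:dual}, and a decoder for it. Draw $x'$ uniformly from the configurations with couplings $J$. The componentwise product $xx'$ is a uniform codeword, and $yx'$ is its channel output at noise $p_0$. Add independent noise to raise the level to $p$, and give the result to the decoder. Multiplying its $i$th output by $x_i'$ gives an estimate of $x_i$ with the same error probability.

For the analysis, replace the decoder's outputs in a block by $+1$ whenever it does not complete that block within $q$ queries. The expected number of such blocks is at most $T/q$, so the expected fraction of outputs changed is at most $\lambda$. Let $\hat x_i$ be the resulting estimates of $x_i$.

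\emph{Removing the memory.} Fix a block, let $I$ be its set of good variables, and put
\[
Z=\prod_{i\in I}(1+\lambda\hat x_i\xi_i)>0 .
\]
Let $\E'$ refer to the same block, run with the same cutoff but starting from a uniformly random memory state. In the quantum case this means the maximally mixed state. For each fixed input, the true state at the start of the block is at most $2^S$ times this state, as a measure or as an operator. Output probabilities are positive linear functionals of the state. Hence
\begin{equation}
\E Z\le2^S\,\E'Z .
\label{advice}
\end{equation}

The outcome probabilities of a procedure that starts from a fixed state and makes at most $q$ classical or quantum queries are polynomials of degree at most $2q$ in its input~\cite{Beals}. Averaging over the added noise does not raise the degree. For $A\subseteq I$, the mean product of the restarted decoder's outputs in $A$ is therefore a polynomial $\phi_A(yx')$ of degree at most $2q$. Thus
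\[
f_A:=\E'\Big[\prod_{i\in A}\hat x_i\,\Big|\,y,J\Big]=\E_{x'}\Big[\phi_A(yx')\prod_{i\in A}x_i'\Big].
\]
Expand $\phi_A$ in products of the functions $y_j$ and $y_j^2$. Each term contains a product of at most $2q+k$ of the $x'_j$. The average of this product vanishes unless its index set is a dual word. In that case it is a product of at most $\Gamma_0(2q+k)$ couplings, by Lemma~\ref{lem:dual}. So $f_A$ has degree at most $D$, and $|f_A|\le1$.

Given the data, the outputs are independent of $x$. Lemma~\ref{lem:many} now gives
\[
\E'Z=\sum_{A\subseteq I}\lambda^{|A|}\,\E f_A\xi_A
\le(1+\lambda^2)^k\sum_{B\subseteq I,\ |B|\le h}\lambda^{|B|}
\le\lambda^{-h}(1+\lambda^2)^{2k},
\]
where the last step uses $\lambda^{|B|}\le\lambda^{2|B|-h}$.

\emph{Conclusion.} We have $|\lambda\hat x_i\xi_i|\le2\lambda\le1/2$, and $\log(1+t)\ge t-t^2$ for $|t|\le1/2$. Jensen's inequality, (\ref{advice}) and (\ref{params}) yield
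\[
\lambda\,\E\sum_{i\in I}\hat x_i\xi_i\le4\lambda^2k+\log\E Z\le6\lambda^2k+S\log2+h\log(1/\lambda)\le8\lambda^2k .
\]
For a good variable, $\hat x_ix_i\le|m_i|+\hat x_i\xi_i$, and $\E|m_i|\le1-2P(p_0)$ by the martingale property.

Sum over the at most $2N/k$ blocks and average over the ensemble. The variables that are not good contribute at most $\lambda$ to the mean overlap. Undoing the cutoff contributes at most $2\lambda$, and the codes that violate Lemma~\ref{lem:dual} contribute $O(1/N)$. The mean overlap between the decoded and transmitted words is thus at most
\[
1-2P(p_0)+19\lambda+O(1/N).
\]
For large $N$ the bit error rate is at least $P(p_0)-10\lambda\ge P(p')-\epsilon$.
\end{proof}

\section{Conclusions and Future Perspectives}
\label{sec:disc}

For random regular codes on the BSC and the BEC, the dynamical transition can be characterized without reference to BP. It is the supremum of the noise levels at which the bits can be decoded in order, with arbitrarily small error, in linear time and sublinear memory. This remains true on the BEC, where polynomial time alone does not single out $p_d$.

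This answers the question of Ref.~\cite{MS} for two classes of decoders. Neither RSB nor a different initialization can give reliable decoding above $p_d$ within the resources of Theorem~\ref{thm:TS}, or within the degree of Theorem~\ref{thm:poly}. We have not excluded a message passing scheme that stores a message on every edge and runs for many iterations. Whether a polynomial time decoder can pass $p_d$ for random regular codes on the BSC remains open.

The exponent $c$ is not explicit, since $L$ comes from a convergence argument. It would be interesting to know whether $TS$ must be of order $N^2$ above $p_d$. Other natural extensions are to irregular ensembles, to decoders that choose the order of their outputs, and to non-binary codes. For the last of these, Lemma~\ref{lem:sub} would need a substitute, because more than two quadratic forms cannot in general be diagonalized together.

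\section*{Appendix A - A Barrier for the BSC}

We prove Lemma~\ref{lem:barrier}(b) for the BSC. Revealing a spin cannot be imitated by lowering the flip rate, so part (a) does not apply directly. Let $X$ observe the data of the infinite cavity tree at noise $p'$, and let $m$ be its posterior mean. The maps $\Phi$ and $\Phi_*$ are taken at noise $p$.

First, $|m|<1$ almost surely. The channel likelihood ratios are finite, so the root is determined exactly when, for one of its checks, each of the $K-1$ variables below is determined by its own subtree. Iterating, for every $\ell$ this event depends only on the independent spins and flips at depth at least $\ell$. By Kolmogorov's law it has probability zero or one. Probability one would give $\cE(p')=0$.

The channel $U=\Phi X$ is obtained from $X$ by adding independent noise to the root observation $y_0$. All other fields on the root are finite. The posterior under $X$ therefore depends on $y_0$, which cannot be recovered from the output of $U$. Hence
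\[
\rho_U>\rho_X\quad\text{on }(-1,1).
\]
The same argument on the full tree gives $\rho_{\Phi_*X}(0)>\cE(p')$.

Let $U_1$ be $U$ with one of the $b$ spins at depth one revealed. Since $K\ge3$, it almost surely does not determine the root. By (\ref{ends}), the continuous functions $\rho_X$, $\rho_U$ and $\rho_{U_1}$ all equal one at $a=\pm1$. Separating the cases in which no spin or one spin at depth one is revealed, we find, uniformly in $a$,
\[
\rho_{\Phi(X^\theta)}-\rho_{X^\theta}=(\rho_U-\rho_X)+\theta\big[\rho_X-b(\rho_U-\rho_{U_1})\big]+O(\theta^2).
\]
Near $a=\pm1$ the first term is non-negative and the square bracket exceeds $1/2$. Away from these points the first term is bounded below by a positive constant. For small $\theta>0$ the difference is therefore positive on all of $[-1,1]$. For small $\theta$ we also have
\[
\rho_{\Phi_*(X^\theta)}(0)\ge(1-\theta)^{C(K-1)}\rho_{\Phi_*X}(0)\ge\cE(p').
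\]
Quantizing $X^\theta$, as in the proof of Lemma~\ref{lem:barrier}, gives the barrier.

\section*{Appendix B - Dual Words of Low Weight}

We prove Lemma~\ref{lem:dual} by a first moment calculation. Let $\mathsf h$ be the binary entropy in natural units. A fixed set of $j=\alpha M$ checks is matched to a uniform set of $\alpha NC$ variable sockets. Regard this set as an $N\times C$ binary matrix. Its row parities form the dual word.

Fix the row parities and the column densities $\alpha_1,\dots,\alpha_C$, whose mean is $\alpha$. The column with the largest value of $\mathsf h(\alpha_t)$ is determined by the others. By concavity of $\mathsf h$, there are at most $e^{N(C-1)\mathsf h(\alpha)}$ such matrices.

There are at most $(N+1)^C$ choices of densities, and at most $(eN/w)^w$ parity vectors of weight at most $w$. The total number of matrices with $\alpha NC$ ones is at least $e^{NC\mathsf h(\alpha)}/(NC+1)$. There are at most $e^{M\mathsf h(\alpha)}$ sets of $j$ checks. The expected number of these sets whose sum has size at most $w$ is therefore at most
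\begin{equation}
O(N^{C+1})\exp\Big[w\log\frac{eN}{w}-\Big(\frac KC-1\Big)M\,\mathsf h(j/M)\Big].
\label{first}
\end{equation}

Choose $\Gamma_0$ with $(K/C-1)\Gamma_0\ge2(C+5)$. Then choose $\delta$ so small that $(K\Gamma_0+1)\delta<1$ and $\log(M/\Gamma_0w)\ge\frac12\log(eN/w)$ for all $w\le\delta N$. For $\Gamma_0w\le j\le M-\Gamma_0w$ we have
\[
M\,\mathsf h(j/M)\ge\tfrac12\,\Gamma_0\,w\log(eN/w).
\]
Since $w\log(eN/w)\ge\log N$, the bound (\ref{first}) is $O(N^{-3})$. Summing over $j$ and $w$ excludes all such sets with probability $1-O(1/N)$.

It remains to consider a set of more than $M-\Gamma_0w$ checks. If $C$ is even, the sum of all checks is zero, so the complementary set gives the same dual word. If $C$ is odd, the sum of all checks contains every variable, so the dual word has size at least $N-K\Gamma_0w>w$. This proves the lemma.

\end{document}
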